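# Frequency Estimation in the Shuffle Model with Almost a Single Message in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Wang and Yi (CCS 2022) showed that, in the shuffle model of differential privacy, $1+o(1)$ messages per user suffice to estimate frequencies over a domain of size $B\ge n$ with error $\omega(1)\cdot\log n$. Their analyzer spends $\Theta(n)$ time on each query. To output the whole histogram, it needs either time linear in $B$, or time nearly quadratic in $n$ together with the larger error $\log^c n$, $c>2$.

We present a private-coin protocol with the same trade-off between error and message number, amortized query time $\tilde O(\sqrt n)$, and messages of $2\log n+O(\log\log B)$ bits. With a new heavy hitter protocol, it outputs the whole histogram in time $\tilde O(n^{3/2})$, still with error $\omega(1)\cdot\log n$ and $1+o(1)$ messages. Public coins bring the exponent arbitrarily close to $4/3$. We also prove that the leading term $2\log n$ of the message length is optimal for private coins, and that the exponents $3/2$ and $4/3$ are optimal for answering nearly $n$ queries by sorting messages into buckets.

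## 1 Introduction

### 1.1 Central-DP, local-DP, and shuffle-DP

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-*differentially private* (DP) if
$$\Pr[\mathcal M(\mathbf D)\in Y]\le e^\varepsilon\Pr[\mathcal M(\mathbf D')\in Y]+\delta$$
for all events $Y$ and all datasets $\mathbf D,\mathbf D'$ that differ in one user's input. Central-DP imposes this condition on the output of a trusted curator, and local-DP imposes it on each user's report. In *shuffle-DP*, each of the $n$ users applies the same randomizer $\mathcal R$ to obtain a multiset of messages. The analyzer sees only the union of these multisets, and that union must be DP.

A protocol is *private-coin* if the users share no randomness. A *public-coin* protocol may use a random string known to everyone, and must be private for every value of that string.

Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $n$ and $B$. The introduction uses the *standard regime* of [LWY22]: $\varepsilon$ is constant, and $\log B$, $\log(1/\delta)$ and $\log(1/\beta)$ are $\Theta(\log n)$, where $\beta$ is the failure probability. Message numbers and running times are expectations.

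### 1.2 Frequency Estimation

Each user holds an element of $[B]$, and $g_x$ is the number of users holding $x$. We consider large domains, $B=2^\ell\ge n\ge4$. A protocol has error $\alpha$ if, on every dataset, its estimates satisfy $\max_x|\hat g_x-g_x|\le\alpha$ with probability at least $1-\beta$.

The optimal error is $\Theta(\log n)$ in central-DP and $\tilde\Theta(n^{1/4})$ with exactly one message per user [GGKPV21]. The main theorem of Luo, Wang and Yi [LWY22] gives error $O(\log n/\sqrt\rho)$ with $1+\rho$ messages. Each of their messages carries its own hash function, so a query has to test every message.

Theorem 3.5 keeps their error and message number, up to constants, for all $\varepsilon,\delta,\beta$. It lowers the query time from $O(n)$ to an amortized $\tilde O(\sqrt n)$. It also shortens each message from more than $2\log B$ bits to $2\log n+O(\log\log B)$ bits.

### 1.3 Heavy Hitter Detection

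To output a histogram without scanning the domain, the analyzer must find the elements with $g_x\ge\phi n$. The protocol of [LWY22] requires $\phi=\Omega(\log^2n/n)$ and takes $\tilde O(\phi^{-2})$ time. Ours works down to $\phi=\Theta(\log n/n)$ and takes $\tilde O(\phi^{-3/2})$ time. This yields our main result.

**Main result (Theorem 4.4).** *For $n^{-1/10}\le\rho\le1$, there is an explicit private-coin shuffle-DP protocol with $1+\rho$ messages per user that outputs the whole histogram with error $O(\log n/\rho)$ in time $\tilde O(n^{3/2})$.*

A constant $\rho$ gives the central-DP error $O(\log n)$. A slowly vanishing $\rho$ gives error $\omega(1)\cdot\log n$ with $1+o(1)$ messages. Compared with the histogram protocol of [LWY22] that avoids scanning the domain, this saves a factor of about $\log n$ in error and about $\sqrt n$ in time.

### 1.4 Public Coins and Lower Bounds

With public coins, we obtain time $\tilde O(n^{4/3+2\gamma})$ and failure probability $n^{-\gamma}$, for any small constant $\gamma>0$.

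Section 6 gives lower bounds for $B\ge n^2$ and polylogarithmic error. Every private-coin protocol with at most $3/2$ messages per user needs $2\log n-O(\log\log n)$ bits per message. Moreover, building a bucket index and answering $n/\mathrm{polylog}\,n$ queries from it costs $\tilde\Omega(n^{3/2})$ with private coins and $\tilde\Omega(n^{4/3})$ with public coins. These time bounds allow any randomizer that usually sends one message, but they restrict the analyzer.

| Protocol | Coins | Messages | Bits per message | Error | One query | Histogram |
|---|---|---|---|---|---|---|
| [GGKPV21] | private | $O(\log n)$ | $O(\log^2 n)$ | $O(\log n)$ | $\tilde O(n)$ | $\tilde O(B)$ |
| [LWY22] | private | $1+\rho$ | $>2\log B$ | $O(\log n/\sqrt\rho)$ | $O(n)$ | $\tilde O(B)$ |
| [LWY22] | private | $1+o(1)$ | $>2\log B$ | $O(\log^c n)$, $c>2$ | – | $\tilde O(n^2)$ |
| Theorem 3.5 | private | $1+\rho$ | $(2+o(1))\log n$ | $O(\log n/\sqrt\rho)$ | $\tilde O(\sqrt n)$ | $\tilde O(B)$ |
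| Theorem 4.4 | private | $1+\rho$ | $(2+o(1))\log n$ | $O(\log n/\rho)$ | – | $\tilde O(n^{3/2})$ |
| Theorem 5.2 | public | $1+\rho$ | $O(\log n)$ | $O(\log n/\rho)$ | – | $\tilde O(n^{4/3+2\gamma})$ |

*Table 1. Comparison in the standard regime, for $1/\log n\le\rho\le1$.*

## 2 Related Work

The closest work is [LWY22]. From it we keep the design of one hashed message per user, hidden among a few uniformly random messages. That design builds on the privacy blanket of Balle et al. [BBGN19]. For domains somewhat smaller than $n$, Ghazi et al. [GKMP20] had already achieved $1+o(1)$ messages.

The fast analyzers we know of use more resources. The public-coin protocol of [GGKPV21] answers queries in polylogarithmic time but sends polylogarithmically many messages. Murakami, Sei and Eriguchi [MSE25] handle large domains with a shuffler that also samples reports and adds dummies.

Projective Geometry Response [FNNT22] is a local protocol with fast reconstruction, but its histogram time is at least linear in $B$. Canonne and Gentle [CG25] analyze its maximum error and its shuffled version. On worst-case datasets, that version is subject to the single-message lower bound of [GGKPV21].

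We borrow several tools:

- Codes as deterministic point-query sketches appear in [NNW14]. Random signs come from Count-Sketch [CCF02], and our short sign seed comes from [AGHP92].
- Choosing a random level of a prefix tree comes from [BNST17]. Wu and Wirth [WW22] use a tree of degree $\sqrt n$ to remove a logarithmic loss in public-coin local-DP.
- Chadha et al. [CCD+23] speed up decoding by solving for the last symbol of a prefix.
- Lemma 6.1 is a pairwise version of an anti-concentration argument in [GGKPV21]. Our bucket model is patterned on the list-of-points model for near neighbor search [ALRW17].

## 3 Frequency Estimation

Call a sum of independent Bernoulli and Poisson variables a *count*. A count $Y$ with mean $m$ satisfies $\mathbb E e^{sY}\le e^{m(e^s-1)}$ for all real $s$. Hence the usual Chernoff bounds hold, for $0\le\eta\le1$, $L>0$ and $R\ge6m$:
$$\Pr[Y\ge(1+\eta)m]\le e^{-\eta^2m/3},\qquad \Pr[Y\le(1-\eta)m]\le e^{-\eta^2m/2},\tag{1}$$
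$$\Pr\big[|Y-m|>\sqrt{3mL}+3L\big]\le2e^{-L},\qquad \Pr[Y\ge R]\le2^{-R}.\tag{2}$$
For $K$ possibly dependent counts with means at most $m$, Jensen's inequality gives
$$\mathbb E\max_iY_i\le\ln\sum_i\mathbb Ee^{Y_i}\le 2m+\ln K.\tag{3}$$

### 3.1 A Poisson blanket

We use a Poisson variant of the balls-into-bins mechanism of [LWY22] that also allows subsampling. Let $h=\{h_s:[B]\to\mathcal W\}_{s\in\mathcal S}$ be any finite family of functions. On input $x$, the randomizer $\mathcal R(h,p,\mu)$ does the following.

1. With probability $p$, it sends the *real message* $(s,h_s(x))$ for a uniform $s\in\mathcal S$.
2. It sends $\mathrm{Poi}(\mu|\mathcal W|/n)$ independent uniform *noise messages* from $\mathcal S\times\mathcal W$.

A message $(s,w)$ is *consistent* with $x$ if $w=h_s(x)$.

**Lemma 3.1.** *If $0<\eta\le1/2$, $3p\eta\le\varepsilon$ and $\mu\ge12\ln(2/\delta)/\eta^2$, then $\mathcal R(h,p,\mu)$ satisfies $(\varepsilon,\delta)$-shuffle DP.*

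*Proof.* Suppose one user's input changes from $x$ to $x'$. Adding the other users' real messages is post-processing, so we omit them.

Let $P_0$ be the law of the noise. It gives each possible message an independent $\mathrm{Poi}(\mu/|\mathcal S|)$ multiplicity. Removing from a multiset $\tau$ one copy of a message of multiplicity $k$ multiplies $P_0(\tau)$ by $k|\mathcal S|/\mu$. The law of the view on input $x$ is therefore
$$P_x(\tau)=P_0(\tau)\,\big(1-p+pX_x(\tau)/\mu\big),$$
where $X_x(\tau)$ is the number of messages in $\tau$ consistent with $x$.

Under $P_x$ we have $X_x\le1+Y$ and $X_{x'}\ge Y'$, where $Y$ and $Y'$ are each $\mathrm{Poi}(\mu)$. Since $1\le\eta\mu/2$, (1) shows that $X_x\le(1+\eta)\mu$ and $X_{x'}\ge(1-\eta)\mu$ with probability at least $1-\delta$. On this event,
$$\frac{P_x(\tau)}{P_{x'}(\tau)}\le\frac{1+p\eta}{1-p\eta}\le e^{3p\eta}\le e^\varepsilon.\qquad\square$$

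### 3.2 Codes

Identify $[B]$ with $\{0,1\}^\ell$, and let $2\le q\le B$ be a power of two. A *$(q,J,\kappa)$-code* is an $\mathbb F_2$-linear map $C:[B]\to\mathbb F_q^J$ such that, for uniform $j\in[J]$,
$$\Pr_j[C(x)_j-C(y)_j=c]\le\kappa/q\qquad\text{for all }x\ne y\text{ and }c\in\mathbb F_q.$$

**Lemma 3.2.** *Let $r=\lceil\ell/\log q\rceil$. There is an explicit $(q,q,r)$-code, and there exists a $(q,q\ell,6)$-code. In both, a symbol can be evaluated with $O(r)$ field operations.*

*Proof.* Split $x$ into digits $x_1,\dots,x_r\in\mathbb F_q$. For the first code, take the Reed–Solomon code $C(x)_j=\sum_{k=1}^rx_kj^k$ for $j\in\mathbb F_q$. Then $C(x)_j-C(y)_j-c$ is a nonzero polynomial in $j$ of degree at most $r$.

For the second, take $C(x)_j=\sum_ka_{jk}x_k$ with independent uniform coefficients. For a fixed difference $x-y\neq0$ and a fixed $c$, the number of solutions $j$ is a count with mean $\ell$. By (2) and a union bound over at most $B^2$ choices, all these counts are below $6\ell$ with probability at least $1-B^{-4}$. $\square$

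Below, every code has $1\le\kappa=O(1)$ and $J\le q\ell$. When $B=q^{O(1)}$ we use the first code. Otherwise we fix the second as part of the protocol's description. One fixed code serves all datasets, so no shared randomness is involved.

### 3.3 The Protocol for a Large Domain

We split a hash of range about $b\approx n$ into two halves of range about $\sqrt n$. The first half has only $\tilde O(\sqrt n)$ seeds. A query can try all of them, and so retrieve the roughly $\sqrt n$ messages that agree with it on that half. The price is that the collision probability now depends on the pair of elements, so the bias cannot be subtracted as in [LWY22]. We cancel it with a sign.

#### 3.3.1 Local randomizer

Fix $2\le b\le n$ and choose three powers of two:

- $q_1$ is the largest that is at most $\min\{b,\sqrt n\}$.
- $q_2$ is the smallest with $q_2\ge2$ and $q_1q_2\ge b$. Then $b\le q_1q_2\le2b$.
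- $q_3$ is the smallest that is at least $\ell\sqrt{n/b}$.

For $i=1,2$, let $C_i$ be a $(q_i,J_i,\kappa)$-code. Let $F_x$ be the polynomial of degree less than $\ell$ whose coefficients are the bits of $x$. For $a,v\in\mathbb F_{q_3}$, put $\sigma_{a,v}(x)=(-1)^{\langle v,F_x(a)\rangle}$, using the inner product of bit strings. For $x\ne y$,
$$0\le\mathbb E_{a,v}[\sigma_{a,v}(x)\sigma_{a,v}(y)]=\Pr_a[F_x(a)=F_y(a)]\le\sqrt{b/n}.\tag{4}$$

The randomizer $\mathcal R^{\rm FE}$ is $\mathcal R(h,1,\mu)$, with $\mu=432\ln(2/\delta)/\varepsilon^2$ and
$$h_{j_1,j_2,a,v}(x)=\big(C_1(x)_{j_1},\ C_2(x)_{j_2},\ \sigma_{a,v}(x)\big).$$
The expected total number of messages is $N=n+2q_1q_2\mu\le n+4b\mu$.

**Lemma 3.3 (Privacy of $\mathcal R^{\rm FE}$).** *For $0<\varepsilon\le3$, $\mathcal R^{\rm FE}$ satisfies $(\varepsilon,\delta)$-shuffle DP.*

*Proof.* Apply Lemma 3.1 with $\eta=\varepsilon/6$. $\square$

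#### 3.3.2 Analyzer

The analyzer stores each message $(j_1,j_2,a,v,w_1,w_2,z)$ in bucket $(j_1,w_1)$. It answers a query $x$ as follows.

1. For every $j_1\in[J_1]$, open bucket $(j_1,C_1(x)_{j_1})$.
2. Among the messages found, keep those with $w_2=C_2(x)_{j_2}$.
3. Return the sum $\hat g_x$ of $z\,\sigma_{a,v}(x)$ over the kept messages, and cache it.

**Lemma 3.4 (Accuracy).** *For each $x$ and $L\ge1$, with probability at least $1-4e^{-L}$,*
$$|\hat g_x-g_x|=O\big(L+\sqrt{L(n/b+\mu)}\big).$$

*Proof.* The real message of each holder of $x$ contributes exactly $1$. Hence $\hat g_x-g_x=Y^+-Y^-$, where $Y^\pm$ is the number of other kept messages that contribute $\pm1$. Both are counts.

The noise contributes $\mu$ to each mean. The real message of a holder of $y\ne x$ is kept with probability at most $\kappa^2/b$, independently of $(a,v)$. So both means are at most $\kappa^2n/b+\mu$, and by (4) they differ by at most $\kappa^2\sqrt{n/b}$. Now apply (2) to each count. $\square$

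**Theorem 3.5.** *Let $0<\varepsilon\le3$, $0<\delta,\beta<1$ and $2\le b\le n$. There is a private-coin $(\varepsilon,\delta)$-shuffle DP protocol that sends $1+O\big(\frac{\log(2/\delta)}{\varepsilon^2}\cdot\frac bn\big)$ messages per user, each of at most $\log(nb)+O(\log\log B)$ bits, and has error*
$$O\left(\log\frac B\beta+\sqrt{\log\frac B\beta\left(\frac nb+\frac{\log(2/\delta)}{\varepsilon^2}\right)}\right).$$
*Any $k$ queries, even adaptively chosen ones, take total time $\tilde O\big(N+kN/\min\{b,\sqrt n\}\big)$, including preprocessing.*

*Proof.* Privacy is Lemma 3.3. The error bound follows from Lemma 3.4 with $L=\ln(4B/\beta)$ and a union bound. The number of possible messages is $2J_1q_1J_2q_2q_3^2=O(nb\ell^4)$.

There are $J_1q_1\le n\ell$ buckets, so preprocessing takes $\tilde O(N)$ time. A query $x$ opens $J_1\le\ell N/q_1$ buckets. They contain the $g_x$ real messages of holders of $x$, and $Y_x$ other messages. The terms $g_x$ add up to at most $n$ over distinct queries. Each $Y_x$ is a count with mean at most $\kappa N/q_1$, so (3) gives $\mathbb E\max_xY_x=O(N/q_1+\ell)$. Finally, $q_1>\min\{b,\sqrt n\}/2$. $\square$

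The corresponding time in [LWY22] is $O(kN)$.

*Remark.* Their time for scanning the whole domain is also retained, up to logarithmic factors. The elements that keep a given message form an affine subspace of $\{0,1\}^\ell$ of expected size $O(B/b)$. Enumerating these subspaces gives all estimates in time $\tilde O(NB/b)$.

## 4 Heavy Hitter Detection

A binary prefix tree spreads the users over $\log B$ levels, which costs a logarithmic factor in the threshold. A tree of polynomial degree has few levels, but querying every child is too slow. We arrange that one pass over a node's buckets scores all of its children.

### 4.1 Local randomizer

Let $\mu=48\ln(2/\delta)$ and $4\mu/n\le p\le\min\{1,2\varepsilon/3\}$. Let $q$ be the power of two with $q^2\le pn/\mu<4q^2$.

Write $x$ as $r=\lceil\ell/\log q\rceil$ digits $x_1,\dots,x_r\in\mathbb F_q$, and let $x[:i]$ denote its first $i$ digits. For a prefix $u$, let $g(u)$ be the number of users whose element starts with $u$. Let $C$ be a $(q,J,\kappa)$-code, applied to prefixes after padding them with zeros.

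The randomizer $\mathcal R^{\rm HHD}$ is $\mathcal R(h,p,\mu)$, with seeds $(i,j_1,j_2)\in\{1,\dots,r\}\times[J]^2$ and
$$h_{i,j_1,j_2}(x)=\big(C(x[:i-1])_{j_1},\ \ C(x[:i-1])_{j_2}+x_i\big).$$
It sends $p+\mu q^2/n\le2p$ messages per user, each of at most $2\log n+O(\log\log B)$ bits.

**Lemma 4.1 (Privacy of $\mathcal R^{\rm HHD}$).** *$\mathcal R^{\rm HHD}$ satisfies $(\varepsilon,\delta)$-shuffle DP.*

*Proof.* Apply Lemma 3.1 with $\eta=1/2$. $\square$

### 4.2 Analyzer

Set
$$\Delta=60\kappa^2\mu/r+4\ln(rn^2/\beta),\qquad\theta=2r\Delta/p.$$
Store each message $(i,j_1,j_2,w_1,w_2)$ in bucket $(i,j_1,w_1)$. Let $H_0$ contain only the empty prefix. For $i=1,\dots,r$, do the following.

1. For each $u\in H_{i-1}$, open the buckets $(i,j_1,C(u)_{j_1})$ for $j_1\in[J]$. Each message found casts a vote for the child $ud$, where $d=w_2-C(u)_{j_2}$.
2. Let $H_i$ be the set of children with at least $\Delta$ votes.
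3. If $|H_i|>24n/\theta$, stop and return the empty set.

The output is $H=H_r$.

**Lemma 4.2 (Completeness).** *With probability at least $1-\beta$, $H$ contains every $x$ with $g_x\ge\theta$.*

*Proof.* For a prefix $ud$ of length $i$, let $V(ud)$ be the number of votes it would receive if $u$ were processed. This is a count.

Consider a real level-$i$ message from a user with prefix $u'd'$. If $u'=u$, it votes for $ud$ exactly when $d'=d$. If $u'\ne u$, it votes for $ud$ with probability at most $\kappa^2/q^2$, by the code property at $j_1$ and at $j_2$. The noise contributes $\mu/r$ to the mean. Since $pn/q^2<4\mu$,
$$\frac{p\,g(ud)}r\le\mathbb EV(ud)\le\frac{p\,g(ud)}r+\frac{5\kappa^2\mu}r\le\frac{p\,g(ud)}r+\frac\Delta{12}.$$

If $g(ud)\ge\theta$, the mean is at least $2\Delta$, so $\Pr[V(ud)<\Delta]\le e^{-\Delta/4}$ by (1). If $g(ud)<\theta/24$, the mean is at most $\Delta/6$, so $\Pr[V(ud)\ge\Delta]\le2^{-\Delta}$ by (2). Both bounds are at most $\beta/(rn^2)$.

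The children of prefixes with $g(u)>0$ form a fixed set of size at most $rnq\le rn^2$. So with probability at least $1-\beta$, neither bad event occurs for any of them. Induction on $i$ then shows that $H_i$ contains every length-$i$ prefix of frequency at least $\theta$, and only prefixes of frequency at least $\theta/24$. In particular, the analyzer does not stop early. $\square$

**Lemma 4.3 (Efficiency).** *The analyzer runs in time $\tilde O((pn)^{3/2})$, and always $|H|\le n$.*

*Proof.* Since $\theta\ge120\mu/p$, every list that is processed or returned has size at most $\max\{1,24n/\theta\}\le q^2\le n$. Building the buckets takes $\tilde O(pn)$ time.

Processing a node $u$ takes $\tilde O(q)$ time for its buckets and counters, plus $\tilde O(1)$ per message found. Over the whole run, each real message is found at most once by a prefix of its sender's element. The other messages found by $u$ form a count with mean at most $2\kappa pn/q$. By (3), the maximum of these counts over all prefixes has expectation $O(pn/q+\ell)$.

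The total is $\tilde O\big(pn+q^2(q+pn/q)\big)=\tilde O((pn)^{3/2})$. $\square$

In the standard regime, suppose $K\log n/n\le\phi\le n^{-\Omega(1)}$ for a large constant $K$. A suitable $p=\Theta(\log n/(\phi n))$ then gives $r=O(1)$ and $\theta\le\phi n$. So all heavy hitters are found in time $\tilde O(\phi^{-3/2})$.

We now combine the two protocols.

**Theorem 4.4.** *Let $n$ be sufficiently large, $n\le B\le2^n$ and $\delta,\beta\ge n^{-O(1)}$. Let $n^{-1/10}\le\varepsilon\le3$ and $n^{-1/10}\le\rho\le1$. There is a private-coin $(\varepsilon,\delta)$-shuffle DP protocol that sends at most $1+\rho$ messages per user, each of at most $2\log n+O(\log\log B)$ bits. In time $\tilde O(n^{3/2})$, it lists the nonzero entries of a histogram with error*
$$O\left(\frac{\log n}{\varepsilon\sqrt\rho}+\frac{\log B}{\min\{\rho,\varepsilon\}}\right).$$
*The protocol is explicit when $B=n^{O(1)}$.*

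*Proof.* Run both randomizers with parameters $(\varepsilon/2,\delta/2,\beta/2)$, and mark their messages with one extra bit. Privacy follows by composition.

For $\mathcal R^{\rm FE}$, take $b=\lfloor\rho n/(8\mu)\rfloor$, using its value of $\mu$. Then $n^{0.6}\le b\le n$. For $\mathcal R^{\rm HHD}$, take $p=\min\{\rho/4,\varepsilon/3\}$. Each randomizer adds at most $\rho/2$ messages to the one real message of $\mathcal R^{\rm FE}$.

Output $\hat g_x$ for $x\in H$, and zero elsewhere. The set $H$ is independent of the messages of $\mathcal R^{\rm FE}$ and has size at most $n$. Lemma 3.4 with $L=\ln(8n/\beta)$ therefore bounds the error on $H$ by $O(\log n/(\varepsilon\sqrt\rho))$, except with probability $\beta/2$.

By Lemma 4.2, the error outside $H$ is less than $\theta$, except with probability $\beta/2$. Since $q=n^{\Omega(1)}$, we have $r=O(\log B/\log n)$, and so $\theta=O(\log B/p)$.

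The time bound follows from Lemma 4.3 and from Theorem 3.5 with $k\le n$ and $N\le2n$. Finally, $q$, $q_1$ and $q_2$ are all $n^{\Omega(1)}$, so Reed–Solomon codes suffice when $B=n^{O(1)}$. $\square$

## 5 A Faster Protocol with Public Coins

In Section 3, a message goes into one bucket and a query opens about $\sqrt n$ buckets. With public coins we can make both numbers about $n^{1/3}$. Some pairs of elements then collide unusually often, so the analyzer treats very frequent elements separately.

In this section, $\varepsilon\le3$, $\delta$ and $B$ are in the standard regime and $n$ is sufficiently large. Fix a constant $0<\gamma\le1/20$ and a power of two $T=\Theta(n^{1/3+\gamma})$.

### 5.1 Local randomizer

Let $b\le n$ be a power of two, and suppose that $n/b$ and $\mu$ are at most polylogarithmic in $n$. The public coins specify a $4\ell$-wise independent function $(j,x)\mapsto f_j(x)$ from $[T]\times[B]$ to $\mathbb F_b$.

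We use $\mathcal R(h,p,\mu)$ with private seeds $j\in[T]$, $a\in\mathbb F_b\setminus\{0\}$ and $v\in\mathbb F_B$, where
$$h_{j,a,v}(x)=\big(\text{first }\log(b/T)\text{ bits of }af_j(x),\ \ \text{first }\log T\text{ bits of }vx\big).$$
The range has size $b$, and Lemma 3.1 applies for every $f$.

Let $c(x,y)=|\{j:f_j(x)=f_j(y)\}|$. Given $f$, the real message of a holder of $y\ne x$ is consistent with $x$ with probability at most
$$\Big(\frac{c(x,y)}T+\frac Tb\Big)\frac1T=\frac{c(x,y)}{T^2}+\frac1b.\tag{5}$$

### 5.2 Analyzer

The analyzer is given a candidate set $H$.

1. Tabulate every $x\in H$ under the $T$ keys $(j,f_j(x))$.
2. For each message, enumerate the $T$ values of $f_j$ compatible with its first hash component. Look them up and test the second component. This finds all candidates consistent with the message.
3. Let $X_x$ be the number of messages consistent with $x$, and put $G=\{x\in H:X_x\ge T^2\}$.
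4. For $x\in G$, output $X_x$. For $x\in H\setminus G$, output the number of messages consistent with $x$ and with no member of $G$.

**Lemma 5.1 (Accuracy and efficiency).** *Condition on the set of users who send a real message. Let $n'$ be their number and $g$ their frequency vector. Let $H$ be independent of $f$, the seeds and the noise. Then the analyzer takes time $\tilde O((n+|H|)T)$. If $H$ contains every $x$ with $g_x\ge T^2$, then with probability $1-\tilde O(n^{-3\gamma})$ all its estimates have error $O(n'/b+\mu+\log n)$.*

*Proof.* There are $\tilde O(n)$ messages in expectation. Each causes $T$ lookups, which by pairwise independence return at most $1+|H|T/b$ candidates in expectation. This gives the time bound.

Call $y$ *large* if $g_y\ge T^2/2$. The probability that $c(x,y)>0$ for two distinct large elements is at most $(2n/T^2)^2T/b=\tilde O(n^{-3\gamma})$.

Next, put
$$Z_x=\sum_{y\ne x}\min\{1,g_y/T^2\}\,c(x,y).$$
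Expanded over $j$, this is a sum of $k$-wise independent variables in $[0,1]$, where $k=2\ell$. Its mean is at most $n/(Tb)\le1$. Group the terms of $Z_x^k$ by which of the $k$ indices coincide. There are at most $k^k$ groups, and each has expectation at most $1$. Hence $\Pr[Z_x\ge2k]\le2^{-k}$, and $Z_x\le4\ell$ for all $x$ except with probability $1/B$.

Fix an $f$ for which no two large elements collide and all $Z_x\le4\ell$. Put $m=n'/b+\mu+4\ell$. By (5), we have the following bounds.

- The count $X_x-g_x$ has mean at most $n'/b+\mu+(n/T^2)Z_x=o(T^2)$. If $x$ is large, its mean is at most $m$, because $c(x,y)=0$ for every other large $y$.
- Let $Y_x$ count the messages consistent with $x$ that are noise or come from holders of some $y\ne x$ with $g_y<T^2$. Its mean is at most $m$.
- If $g_x<T^2$, let $Y'_x$ count the real messages of holders of $x$ that are consistent with some large $y\ne x$. There are at most $2n'/T^2$ large elements, so its mean is at most $2n'/b+2Z_x\le2m$.

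By (2), with probability at least $1-3/B^2$, none of these counts exceeds six times its mean plus $3\ell$. Assume this holds.

Then $X_x-g_x\le T^2/2$ for all $x$. So every $x\in G$ is large, and its error is $O(m)$. Also, $G$ contains every $y$ with $g_y\ge T^2$, so the real messages of such $y$ are excluded from the estimates on $H\setminus G$. The error for $x\in H\setminus G$ therefore lies in $[-Y'_x,Y_x]$, and is $O(m)$ in absolute value. $\square$

**Theorem 5.2.** *For $1/\log n\le\rho\le1$, there is a public-coin $(\varepsilon,\delta)$-shuffle DP protocol that sends at most $1+\rho$ messages per user, each of $O(\log n)$ bits. In time $\tilde O(n^{4/3+2\gamma})$, it outputs a histogram with error $O(\log n/\rho)$ and failure probability at most $n^{-\gamma}$.*

*Proof.* Split elements into $r=O(1)$ digits of $\lfloor\gamma\log n\rfloor$ bits, and run $r+1$ independent, labeled instances of the randomizer. Instance $i\le r$ has input $x[:i]$ and sampling rate $p=\rho/(2r)$. The last has input $x$ and sampling rate $1$.

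By Lemma 3.1, some $\mu=\Theta(\log n)$ makes each instance $(\frac\varepsilon{r+1},\frac\delta{r+1})$-DP. Let $b$ be the largest power of two with $(r+1)\mu b\le\rho n/2$. Privacy and the message number follow.

Except with probability $O(1/n)$, each sampled instance has $n'\le2pn$. The error bound of Lemma 5.1 is then some $A=O(\log n)$, and we may take $A\ge\ell$. Put $\theta=16A/p$, which is less than $T^2$. By (1), except with probability $O(1/n)$, every prefix of frequency at least $\theta$ has more than $8A$ sampled holders in its instance.

Starting from the empty prefix, at level $i$ estimate all children of the prefixes kept at level $i-1$. Keep those with estimate above $A$, and stop if more than $n$ are kept.

By induction, the candidates at each level include every prefix of frequency at least $\theta$, so Lemma 5.1 applies. These prefixes are then kept. Every kept prefix has a sampled holder, so the analyzer does not stop.

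Finally, estimate the surviving elements from the last instance, and output zero elsewhere. The error is $O(\theta+n/b+\log n)=O(\log n/\rho)$, and the failure probability is $\tilde O(n^{-3\gamma})\le n^{-\gamma}$. Every candidate set has size at most $n^{1+\gamma}$, which gives the time bound. $\square$

## 6 Lower Bounds

Let $\mathcal R$ be any randomizer with a finite message alphabet $\mathcal Y$, and let $\alpha\ge1$. Define
$$\pi_x(y)=\Pr[\mathcal R(x)=\{y\}],\qquad \mathrm{ov}(x,x')=1-d_{\rm TV}(\mathcal R(x),\mathcal R(x')),\qquad\lambda_k=18\alpha^2k/n.$$
Note that $\sum_y\min\{\pi_x(y),\pi_{x'}(y)\}\le\mathrm{ov}(x,x')$.

**Lemma 6.1.** *Suppose a list of $k$ elements has two entries $x\ne x'$ with $\mathrm{ov}(x,x')>\lambda_k$. If each user holds an independent uniform entry of the list, then every analyzer errs by more than $\alpha$ with probability at least $1/2$.*

*Proof.* Write $\mathcal R(x)$ and $\mathcal R(x')$ as mixtures with a common component of weight $\mathrm{ov}(x,x')$. Call a user *ambiguous* if it picks one of these two entries and uses the common component. The number $K$ of ambiguous users is $\mathrm{Bin}(n,\xi)$, where $\xi=2\,\mathrm{ov}(x,x')/k>36\alpha^2/n$.

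Condition on the set of ambiguous users, the inputs of all other users, and all messages. Then $g_x$ is a constant plus $\mathrm{Bin}(K,1/2)$, whose point masses are at most $(K+1)^{-1/2}$. At most $3\alpha$ integers lie within $\alpha$ of the estimate. Since $\mathbb E[1/(K+1)]\le1/(n\xi)$, the success probability is at most $3\alpha/\sqrt{n\xi}<1/2$. $\square$

In particular, a private-coin protocol with error $\alpha$ and $\beta<1/2$ has $\mathrm{ov}(x,x')\le\lambda_2$ for all $x\ne x'$.

### 6.1 Message size

**Theorem 6.2.** *A private-coin protocol with error $\alpha$, $\beta<1/2$, and at most $3/2$ expected messages on every input has $|\mathcal Y|=\Omega(\min\{B,n^2/\alpha^4\})$.*

*Proof.* Put $M=|\mathcal Y|$ and $\lambda=\lambda_2$. We may assume $\lambda\le1/32$ and $B\ge2M+1$, since otherwise the claim is immediate.

Each of the $M+1$ outputs with at most one message has probability above $\lambda$ for at most one input. So there is a set $X$ of $M$ inputs for which all these outputs have probability at most $\lambda$.

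For $x\in X$ we have $3/2\ge\mathbb E|\mathcal R(x)|\ge2-\pi_x(\mathcal Y)-2\lambda$, so $\pi_x(\mathcal Y)\ge1/4$. We also have $\sum_y\pi_x(y)^2\le\lambda$, and $\sum_y\pi_x(y)\pi_{x'}(y)\le\lambda^2$ for distinct $x,x'\in X$. By Cauchy–Schwarz,
$$(M/4)^2\le M\sum_y\Big(\sum_{x\in X}\pi_x(y)\Big)^2\le M(M\lambda+M^2\lambda^2).$$
Hence $M\ge1/(32\lambda^2)$. $\square$

### 6.2 Running time of bucket indexes

A *bucket index* is a family of pairs $(U_c,Q_c)$, with $U_c\subseteq\mathcal Y$ and $Q_c\subseteq[B]$, chosen before the messages arrive. Bucket $c$ stores the received messages that lie in $U_c$. Every query in $Q_c$ opens it and reads its contents.

The index is *complete* if, for every $x$, with probability at least $1/2$ the output $\mathcal R(x)$ is a single message that lies in a bucket opened by $x$.

Fix any dataset, and let $\nu(y)$ be the expected number of copies of $y$ received. The *size* and the *average query cost* of the index are
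$$S=\sum_c\nu(U_c),\qquad t=\frac1B\sum_c|Q_c|\,\big(1+\nu(U_c)\big).$$

For $1/\log n\le\rho\le1/2$, the following indexes are complete:

- The linear scan of [LWY22] is a single bucket.
- Section 3 has $S=O(n)$ and $t=\tilde O(\sqrt n)$.
- The keys $(j,f_j(x))$ of Section 5, at sampling rate $1$, give $S=\tilde O(nT)$ and $t=\tilde O(T)$.

**Theorem 6.3.** *Let $B\ge n^2$, $\varepsilon=O(1)$ and $\delta\le1/4$. Consider an $(\varepsilon,\delta)$-shuffle DP protocol with error $\alpha$ and a complete bucket index.*

1. *With private coins and $\beta<1/2$, we have $t=\Omega(\min\{\sqrt n/\alpha,\ B/S\})$.*
2. *With public coins and $\beta\le1/(800\log n)$, we have $St^2=\Omega\big(n^2/(\alpha^4\log n)\big)$. Here the index may depend on the coins and is complete for every value of them, and $S$ and $t$ are averaged over the coins.*

*Proof.* We first derive inequalities that hold for any fixed value of the coins.

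Replace one user's input by $x$, and apply privacy to the event that some message lies in $A$. This gives $\pi_x(A)\le e^\varepsilon\nu(A)+\delta$ for every $A\subseteq\mathcal Y$. So truncating $\pi_x$ to $\bar\pi_x=\min\{\pi_x,e^\varepsilon\nu\}$ loses mass at most $\delta$.

Let $X\subseteq[B]$. Whenever $x\in X$ opens a bucket whose set $U_c$ contains $y$, assign the pair $(x,y)$ to one such bucket. Let $\pi^c_x(y)$ equal $\bar\pi_x(y)$ if $(x,y)$ is assigned to $c$, and zero otherwise. Define
$$P_c=\sum_{x,y}\pi_x^c(y),\qquad\Gamma_c(x,x')=\sum_{y:\,\nu(y)>0}\frac{\pi^c_x(y)\pi^c_{x'}(y)}{\nu(y)}.$$
Completeness, Cauchy–Schwarz and the truncation give, respectively,
$$\sum_cP_c\ge\frac{|X|}4,\qquad P_c^2\le\nu(U_c)\sum_{x,x'\in Q_c}\Gamma_c(x,x'),\qquad\sum_c\Gamma_c(x,x')\le e^\varepsilon\,\mathrm{ov}(x,x').\tag{6}$$

*Private coins.* Take $X=[B]$. Then $P_c^2\le e^\varepsilon\nu(U_c)(|Q_c|+\lambda_2|Q_c|^2)$. Summing the square roots,
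$$\frac B4\le e^{\varepsilon/2}\sum_c\Big(\sqrt{\nu(U_c)|Q_c|}+|Q_c|\sqrt{\lambda_2\nu(U_c)}\Big)\le e^{\varepsilon/2}\big(\sqrt{SBt}+\sqrt{\lambda_2}\,Bt\big).$$
This proves part 1.

*Public coins.* Let $k$ range over the powers of two in $[2,n]$. Given the coins, let $\beta_k$ be the failure probability when users sample from a list of $k$ independent uniform elements. By Markov's inequality, we can fix the coins so that $\sum_k\beta_k\le1/200$, while $S$ and $t$ are at most four times their averages.

Let $G_k$ be the graph joining $x\ne x'$ when $\mathrm{ov}(x,x')>\lambda_k$. By Lemma 6.1, a random list of $k$ elements spans an edge of $G_k$ with probability at most $1/100$.

Let $V_k$ be the set of vertices of degree above $B/k$, and put $v=|V_k|/B$. If the first half of the list meets $V_k$, the second half contains a neighbor of that vertex with probability at least $1-e^{-1/2}>1/3$. Thus $1-e^{-vk/2}\le3/100$, which gives $v\le1/(16k)$. Put $X=[B]\setminus\bigcup_kV_k$, so that $|X|\ge15B/16$.

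Let $W$ count the pairs of positions, one from each half of the list, that form an edge of $G_k$ inside $X$. The degree bound gives $\mathbb EW^2\le\mathbb EW\,(2+\mathbb EW)$. Hence
$$\frac1{100}\ge\Pr[W>0]\ge\frac{\mathbb EW}{2+\mathbb EW},$$
and so $\mathbb EW\le1$. It follows that at most $4B^2/k^2$ ordered pairs in $X$ are edges of $G_k$.

Group the pairs by the interval $(\lambda_k,2\lambda_k]$ that contains their overlap. Using $B\ge n^2$ for the diagonal,
$$\sum_{x,x'\in X}\mathrm{ov}(x,x')^2\le B+B^2\lambda_2^2+\sum_k\frac{4B^2}{k^2}(2\lambda_k)^2=O\Big(\frac{B^2\alpha^4\log n}{n^2}\Big).$$
The matrices $\Gamma_c$ have nonnegative entries, so (6) gives the same bound for $F=\sum_c\|\Gamma_c\|_{\rm F}^2$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

By (6) and Cauchy–Schwarz, $P_c^2\le\nu(U_c)|Q_c|\,\|\Gamma_c\|_{\rm F}$. Therefore
$$P_c^4\le\nu(U_c)\cdot|Q_c|\cdot\big(|Q_c|\,\nu(U_c)\big)\cdot\|\Gamma_c\|_{\rm F}^2.$$
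Hölder's inequality with these four factors gives $(|X|/4)^4\le S\cdot Bt\cdot Bt\cdot F$. This proves part 2. $\square$

Let $\alpha=\tilde O(1)$ and $k=n/\mathrm{polylog}\,n$. Building an index and answering $k$ uniform queries costs $S+kt$. With private coins, part 1 gives either $t=\tilde\Omega(\sqrt n)$ or $St=\Omega(n^2)$, and in both cases the cost is $\tilde\Omega(n^{3/2})$. With public coins, the cost is at least $(Sk^2t^2)^{1/3}=\tilde\Omega(n^{4/3})$.

## 7 Open Problems

Theorem 6.3 does not cover data-dependent indexes or algebraic batch algorithms. Can such an analyzer output the histogram in nearly linear time, with polylogarithmic error and $1+o(1)$ messages?

Two narrower questions concern the error. Our histogram has error $O(\log n/\rho)$, while our query protocol achieves $O(\log n/\sqrt\rho)$, and we do not know whether the smaller error is attainable for the whole histogram in subquadratic time. Also, this paper does not address the question of [LWY22] on removing the $\omega(1)$ factor when $\rho=o(1)$.
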